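\documentclass[journal,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Almost All Binary Images of Doubly Transitive Codes over a Large Fixed Field Achieve Capacity with Near-Optimal Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
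Doubly transitive linear codes achieve capacity on erasure channels, but symmetry has so far guaranteed only a gap to capacity of order $1/\log N$ at blocklength $N$.
We show that, once the coordinates are multiplied by random nonzero scalars, the same symmetry gives an almost optimal gap, even on noisy channels.
Fix $\epsilon>0$, keep the rate away from $0$ and $1$, and let $m$ be a large enough constant.
For every doubly transitive code over $\F_{2^m}$, almost every choice of multipliers gives a binary image whose block error probability under maximum a posteriori decoding vanishes on all binary memoryless symmetric channels with capacity at least $N^{-1/2+\epsilon}$ above the rate.
No code attains a gap of $o(N^{-1/2})$ on all these channels.
The result covers extended BCH, quadratic residue and Reed-Muller codes interleaved to constant depth.

Over small fields, we obtain a polynomially small gap under symbolwise decoding in two settings: random binary images on the binary erasure channel for every $m\ge2$, and the unmodified codes on scaling-invariant partial erasure channels other than the ordinary erasure channel.
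The proofs combine hypercontractivity for a random information set with a count of the cyclic flats of the code.
\end{abstract}

\begin{IEEEkeywords}
BCH codes, binary images, capacity-achieving codes, cyclic flats, doubly transitive codes, hypercontractivity, MAP decoding, scaling exponent.
\end{IEEEkeywords}

\section{Introduction}

Once a family of codes is known to achieve capacity, the next question is how quickly it does so.
On the binary erasure channel (BEC) and the binary symmetric channel (BSC), a code of length $N$ with small block error probability must stay at least of order $N^{-1/2}$ below capacity, and random codes meet this limit~\cite{PPV}.
A family has \emph{scaling exponent} at most $\mu$ if a gap of $N^{-1/\mu}$ suffices, so the best possible value is $2$.

Kumar and Pfister~\cite{KP}, and independently Kudekar, Mondelli, \c{S}a\c{s}o\u{g}lu and Urbanke (see~\cite{KKMPSU}), proved that doubly transitive linear codes achieve capacity on erasure channels under bitwise maximum a posteriori (MAP) decoding.
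Their argument gives a gap of order $1/\log N$, and hence no finite scaling exponent.
It also needs further information about the code to control block errors, and it does not cover general binary memoryless symmetric (BMS) channels.

We remove these three limitations at the price of a local randomization.
Take a code over $\F_{2^m}$, multiply each coordinate by a nonzero scalar, and expand each symbol into $m$ bits.
The result is a binary code of the same rate, called a \emph{binary image}.
Our main result, stated precisely as Theorem~\ref{thm:bms}, is the following.

\begin{theorem*}
Fix $\rho,\epsilon\in(0,1/2)$ and let $m$ be a sufficiently large constant.
Let $\C$ be any doubly transitive linear code over $\F_{2^m}$ with length $N$ and rate $R\in[\rho,1-\rho]$.
As $N\to\infty$, all but a vanishing fraction of the binary images of $\C$ have vanishing block-MAP error probability, simultaneously on all BMS channels of capacity at least $R+N^{-1/2+\epsilon}$.
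\end{theorem*}

The field depends on neither the length nor the channel, and nothing is assumed about minimum distance.
A binary code becomes a code over $\F_{2^m}$ when $m$ of its codewords are interleaved.
The theorem therefore applies to interleaved binary extended BCH, extended quadratic residue and Reed-Muller codes.

A weaker statement holds over small fields.
Already over $\F_4$, random binary images have a gap of $N^{-c}$ on the BEC under bit-MAP decoding, for some $c>0$ (Corollary~\ref{cor:bec}).
On a scaling-invariant channel that outputs a list of equally likely symbols, the code itself has such a gap under symbol-MAP decoding, unless the channel is the ordinary erasure channel (Theorem~\ref{thm:partial}).
We do not improve the known results for unmodified binary codes on the BEC or the BSC.

The closest earlier results concern Reed-Muller codes and use their recursive structure.
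Reeves and Pfister~\cite{RP} and Abbe and Sandon~\cite{AS} proved that these codes achieve capacity on BMS channels, for bit and block errors respectively, without a polynomial bound on the gap.
Hassani, Kudekar, Mondelli and Urbanke~\cite{HKMU} recently showed that their gap on the BEC is $N^{-1/2+o(1)}$.
For general doubly transitive codes on noisy channels, the published guarantees that we know of stop at rates strictly below capacity~\cite{HSS,Bhat}.

Local randomization is a familiar device.
Polar codes with large kernels of constant size have scaling exponent close to $2$~\cite{FHMV,GRY}.
They can be decoded efficiently, and they are designed for a given channel.
Random binary images of Reed-Solomon codes, and related concatenated codes, behave like random codes~\cite{Thommesen,Retter}.
That analysis rests on the maximum distance separable (MDS) property, which forces the field size to grow linearly with $N$.
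Our theorem says that double transitivity can replace this property over a fixed field.

The proof starts from the information set obtained by erasing the coordinates in random order.
By symmetry, each coordinate has little influence on whether another one joins this set.
Hypercontractivity then shows that, given only a coarse view of the order, the probability that coordinate $i$ joins is determined by the position of $i$ alone, up to a polynomially small error.
This is the mechanism behind noise sensitivity in~\cite{BKS}.
Averaging the information set bounds the dimensions of all shortened codes at once.
We turn that bound into a count of the coordinate sets on which decoding can fail, and we treat each such set by a random coding argument.

Section~\ref{sec:prelim} fixes notation and recalls what we need from~\cite{KP}.
Section~\ref{sec:frac} studies the random information set, and Section~\ref{sec:flats} contains the count.
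The coding theorems appear in Section~\ref{sec:app}.
Sections~\ref{sec:disc} and~\ref{sec:concl} discuss limitations and conclude.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $\C\subseteq\F_q^N$ is a linear code of rate $R\in(0,1)$ and minimum distance $d_{\min}$.
We use the following conventions.
\begin{itemize}
\item $[N]=\{1,\dots,N\}$, $y_+=\max\{y,0\}$, and $x(F)=\sum_{j\in F}x_j$ for $x\in\mathbb{R}^N$ and $F\subseteq[N]$.
\item A random set \emph{of density $t$} contains each element independently with probability $t$.
\item Logarithms without a base are natural, and $\|G\|_k=(\E|G|^k)^{1/k}$.
\item ``For large $N$'' means for $N$ above a bound that depends only on the parameters fixed at the start of the statement.
\end{itemize}

\subsection{Supports and Symmetry}

For $S\subseteq[N]$, let $\C[S]$ be the subcode of words supported in $S$, and put
\[
\nu(S)=\dim\C[S],\qquad \rk(S)=|S|-\nu(S).
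\]
Thus $\rk(S)$ is the rank of the columns indexed by $S$ in a parity-check matrix.
Let $\Omega_i$ be the family of sets $S$ such that some word of $\C[S\cup\{i\}]$ is nonzero at $i$.
This family is increasing, membership does not depend on whether $i\in S$, and
\begin{equation}
\label{eq:incr}
\nu(S\cup\{i\})-\nu(S\setminus\{i\})=\ind{S\in\Omega_i}.
\end{equation}

\begin{definition}
The code $\C$ is \emph{doubly transitive} if the permutations of $[N]$ that preserve the family of codeword supports act transitively on ordered pairs of distinct coordinates.
\end{definition}

This includes every code whose permutation group is doubly transitive, and it also allows monomial symmetries.
Such a code has no word of weight one and no identically zero coordinate.

When $q=2^m$, fix any $\F_2$-linear identification of $\F_q$ with $\F_2^m$.
For $v\in(\F_q^*)^N$, the \emph{binary image} $\C_v$ is the binary code of length $mN$ formed by the words $(v_1c_1,\dots,v_Nc_N)$ with $c\in\C$.

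\subsection{Channels and Error Probabilities}

An \emph{additive channel} on $\F_q$ is given by a random probability mass function $\Pi$ on $\F_q$, taking finitely many values.
The noise $Z$ is drawn from $\Pi$, and the output for input $X$ is $Y=(\Pi,X+Z)$.
The \emph{surprisal} is
\[
\xi=-\log_q\Pi(Z),
\]
and the capacity is $1-\E\xi$ symbols per use.
The channel is \emph{invariant} if $z\mapsto\Pi(vz)$ has the same law as $\Pi$ for every $v\in\F_q^*$.
It is a \emph{partial erasure channel} if $\Pi$ is always uniform on some set $L$, so that $\xi=\log_q|L|\in[0,1]$.

A uniform codeword is sent through independent uses of the channel.
The block error probability $P_B$ is the probability that it is not the unique maximizer of the posterior.
The symbol error probability $P_s$ is the corresponding probability for one symbol, averaged over the coordinates.
In particular, ties count as errors.

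Let $\ell(c)=\prod_j\Pi_j(Z_j-c_j)/\Pi_j(Z_j)$ be the likelihood of the competitor $X+c$ relative to the transmitted word $X$.

\begin{lemma}
\label{lem:anneal}
On an invariant channel,
\[
\E[\ell(c)\mid\xi_1,\dots,\xi_N]=\prod_{j\in\supp c}w_j,\qquad w_j=\frac{q^{\xi_j}-1}{q-1}.
\]
\end{lemma}
\begin{IEEEproof}
The pair $(\Pi(v\,\cdot),v^{-1}Z)$ has the same law and the same surprisal as $(\Pi,Z)$.
So $\E[\Pi(Z-a)/\Pi(Z)\mid\xi]$ is the same for all $a\ne0$, and these $q-1$ quantities sum to $q^\xi-1$.
\end{IEEEproof}

\subsection{EXIT Functions and Erasure Thresholds}

Let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$, and put $S_t=\{j:U_j\le t\}$.
As in~\cite{HKMU}, define the threshold
\[
T_i=\min\{t:S_t\in\Omega_i\},
\]
which does not depend on $U_i$.
For a doubly transitive code, all the $T_i$ have the law of a single variable $T$.
Its distribution function $h(t)=\Pr(S_t\in\Omega_i)$ is the extrinsic information transfer (EXIT) function.

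\begin{proposition}[{\cite[Sections II, III and V-D]{KP}}]
\label{prop:exit}
Let $\C$ be doubly transitive and $0<t<1$.
\begin{enumerate}[a)]
\item Each $j\ne i$ is pivotal for the event $S_t\in\Omega_i$ with probability $h'(t)/(N-1)$.
\item $\E T=1-R$.
\item For a universal constant $c_0>0$, we have $h'(t)\ge c_0\log(N-1)\,h(t)(1-h(t))$.
\end{enumerate}
\end{proposition}

Part b) is the area theorem~\cite{AKtB}, and part c) comes from~\cite{Talagrand,FK}.
The proofs use the symmetries only through their action on supports.

\begin{lemma}
\label{lem:tail}
Let $\C$ be doubly transitive with $N\ge3$.
\begin{enumerate}[a)]
\item For $u\ge0$, $\Pr(|T-(1-R)|\ge u)\le2e(N-1)^{-c_0u}$.
\item Fix $\rho\in(0,1/2)$ and $A\ge1$. There is $\tau\in(0,1/2)$ such that $\Pr(T\notin[\tau,1-\tau])\le N^{-A}$ for large $N$ and all $R\in[\rho,1-\rho]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $L=c_0\log(N-1)$ and $h(t^*)=1/2$.
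Integrating Proposition~\ref{prop:exit}(c) shows that both tails of $T-t^*$ beyond $u$ are at most $e^{-Lu}$.
Hence $|\E T-t^*|\le1/L$, and a) follows.

Intersecting $n$ independent sets of density $t$ gives $h(t^n)\le h(t)^n$.
Taking unions gives $1-h(1-t^n)\le(1-h(1-t))^n$.
For b), apply a) with $u=\rho/2$ and take $\tau=(\rho/2)^n$ for a large constant $n$.
\end{IEEEproof}

\section{Fractional Erasures via Hypercontractivity}
\label{sec:frac}

From now on, $\C$ is doubly transitive.
For $x\in[0,1]^N$, define
\[
\nu^*(x)=\max_{F\subseteq[N]}\{x(F)-\rk(F)\}\ge0 .
\]
One may think of $x_j$ as the fraction of symbol $j$ that is erased.
Then $\nu^*(x)$ is the largest amount by which the erasures in a set exceed the parity checks available to that set.

For $p,\gamma\in(0,1)$, let
\begin{equation}
\label{eq:three}
x_j=\begin{cases}
1&\text{if }U_j\le\gamma p,\\
0&\text{if }U_j>1-\gamma(1-p),\\
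p&\text{otherwise.}
\end{cases}
\end{equation}
These variables are independent, with mean $p$ and variance $\gamma p(1-p)$.
Put $D(p,\gamma)=\E\nu^*(x)$, which is nondecreasing in $p$.
The goal of this section is the following estimate, together with a tool for applying it.

\begin{theorem}
\label{thm:frac}
Fix $\rho\in(0,1/2)$ and let $R\in[\rho,1-\rho]$.
\begin{enumerate}[a)]
\item Fix $\gamma\in(0,1)$. There is $c>0$ such that $D(1-R,\gamma)\le N^{1-c}$ for large $N$.
\item Fix $\epsilon\in(0,1/2)$ and $A\ge1$. There is $\gamma\in(0,1)$ such that $D(1-R-N^{-1/2+\epsilon},\gamma)\le N^{-A}$ for large $N$.
\end{enumerate}
The constants depend on neither the code nor the field.
\end{theorem}

\subsection{A Random Information Set}

\begin{lemma}
\label{lem:info}
The set $I=\{i:T_i<U_i\}$ contains each coordinate with probability $R$.
Almost surely, $\nu(F)\le|F\cap I|$ for every $F\subseteq[N]$, or equivalently $\rk(F)\ge|F\setminus I|$.
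\end{lemma}
\begin{IEEEproof}
Since $T_i$ and $U_i$ are independent, $\Pr(i\in I)=1-\E T=R$.
Given a nonzero codeword, let $i$ be the element of its support with the largest $U_i$.
The rest of the support is erased earlier, so $i\in I$.
Restriction to $F\cap I$ is therefore injective on $\C[F]$.
\end{IEEEproof}

Averaging the last inequality conditionally on $x$ gives
\begin{equation}
\label{eq:cert}
\nu^*(x)\le\sum_{i=1}^N\bigl(x_i-\Pr(U_i\le T_i\mid x)\bigr)_+ .
\end{equation}
This replaces a maximum over exponentially many sets by $N$ conditional probabilities.

\subsection{Concentration of the Conditional Threshold}

For $1<\theta\le k$ and $0<\tau<1/2$, let
\[
\Lambda(k,\theta,\tau)=\inf\frac{\|g\|_\theta^k-1}{\|g\|_k^k-1}.
\]
The infimum is over $t\in[\tau,1-\tau]$ and over nonconstant functions $g\ge0$ of one Bernoulli$(t)$ bit with $\E g=1$.

\begin{lemma}
\label{lem:hyper}
We have $0<\Lambda(k,\theta,\tau)\le1$, and $\Lambda(2,\theta,\tau)\to1$ as $\theta\uparrow2$.
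Suppose that $t\in[\tau,1-\tau]$ satisfies
\begin{equation}
\label{eq:cond}
\max\Bigl\{\frac{\gamma p}{t},\frac{\gamma(1-p)}{1-t}\Bigr\}\le\Lambda(k,\theta,\tau).
\end{equation}
Then $\|\E[g(S_t)\mid x]\|_k\le\|g(S_t)\|_\theta$ for every function $g\ge0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:hyper}.
\end{IEEEproof}

\begin{proposition}
\label{prop:key}
Let $1<\theta\le2\le k$, and let $p=1-R-\delta>0$ with $\delta\ge0$.
Suppose that \eqref{eq:cond} holds for all $t$ in an interval $J=[t_0,t_1]\subseteq[\tau,1-\tau]$.
Then
\[
D(p,\gamma)\le N\bigl(\E(G-\delta)_++\Pr(T\notin J)\bigr)
\]
for a random variable $G$ with $\|G\|_k\le B_kN^{1/2-1/\theta}$, where $B_k$ depends only on $k$.
\end{proposition}
\begin{IEEEproof}
Fix $i$, let $f_t=\ind{S_t\in\Omega_i}$, and let
\[
\widetilde T=t_1-\int_Jf_t\,dt
\]
be the point of $J$ nearest to $T_i$.
Put $M=\E[\widetilde T\mid x]$ and $G=\E M-M$.
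Note that $M$ does not depend on $x_i$.

We first bound the $i$-th term of~\eqref{eq:cert}.
By~\eqref{eq:cond}, $J$ lies in $[\gamma p,1-\gamma(1-p)]$, an interval of length $1-\gamma$.
If $x_i=0$, the term vanishes.
If $x_i=1$, then $U_i\le t_0$, and the term is at most $\Pr(T_i<t_0\mid x)$.
If $x_i=p$, then $U_i$ is conditionally uniform on that interval and independent of $T_i$, so
\[
\Pr(U_i\le T_i\mid x)\ge\frac{M-\gamma p}{1-\gamma}-\Pr(T_i<t_0\mid x).
\]
In this case, which has probability $1-\gamma$, the term is at most $(p-M)_+/(1-\gamma)+\Pr(T_i<t_0\mid x)$.
All $N$ terms have the same mean by symmetry, and hence
\[
D(p,\gamma)\le N\bigl(\E(p-M)_++\Pr(T<t_0)\bigr).
\]
Since $\E M\ge1-R-\Pr(T>t_1)$, we have $p-M\le G-\delta+\Pr(T>t_1)$.
This gives the stated bound on $D$.

It remains to bound $G$.
For $j\ne i$, let $\partial_jf_t$ be the indicator that $j$ is pivotal for $f_t$, and let $\E_j$ average over $x_j$.
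Then $f_t$ is the sum of $\ind{U_j\le t}\,\partial_jf_t$ and a term that does not involve $U_j$.
The $U_j$ remain independent given $x$, so
\[
|M-\E_jM|\le\int_J\E[\partial_jf_t\mid x]\,dt .
\]
Minkowski's inequality, Lemma~\ref{lem:hyper} and Proposition~\ref{prop:exit}(a) give
\[
\|M-\E_jM\|_k\le\int_0^1\Bigl(\frac{h'(t)}{N-1}\Bigr)^{1/\theta}dt\le(N-1)^{-1/\theta},
\]
where the last step uses concavity and $\int_0^1h'=1$.
Now $-G$ is the sum of the martingale differences $d_j=\E[M-\E_jM\mid x_1,\dots,x_j]$.
By Burkholder's inequality~\cite{Burkholder}, $\|G\|_k$ is at most a constant depending on $k$ times
\[
\Bigl\|\sum_jd_j^2\Bigr\|_{k/2}^{1/2}\le\Bigl(\sum_j\|d_j\|_k^2\Bigr)^{1/2}\le(N-1)^{1/2-1/\theta}.
\]
This proves the bound on $G$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:frac}]
For a), take $p=1-R$, $k=2$, $\lambda=\sqrt\gamma$, $\tau=\lambda\rho$ and $J=[\lambda p,1-\lambda(1-p)]$.
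Choose $\theta<2$ with $\Lambda(2,\theta,\tau)\ge\lambda$, so that \eqref{eq:cond} holds on $J$.
Both ends of $J$ are at distance at least $(1-\lambda)\rho$ from $1-R$.
Proposition~\ref{prop:key} and Lemma~\ref{lem:tail}(a) give
\[
D(p,\gamma)/N\le B_2N^{1/2-1/\theta}+2e(N-1)^{-c_0(1-\lambda)\rho},
\]
and both exponents are negative.

For b), choose $\tau$ by Lemma~\ref{lem:tail}(b) with exponent $A+2$, and let $J=[\tau,1-\tau]$.
Next choose $\theta$ with $1/\theta=1-\epsilon/2$, then $k=2(A+2)/\epsilon$, and finally $\gamma=\tau\Lambda(k,\theta,\tau)$.
Again \eqref{eq:cond} holds on $J$.
With $\delta=N^{-1/2+\epsilon}\le1$,
\[
\E(G-\delta)_+\le(\|G\|_k/\delta)^k\le B_k^kN^{-A-2}.
\]
Thus $D(1-R-\delta,\gamma)\le(B_k^k+1)N^{-A-1}$ for large $N$.
\end{IEEEproof}

\subsection{A Comparison Inequality}

Let $Q>1$ be real, and let $\xi\in[0,1]$ be a random variable with mean $p\in(0,1)$.
Put $w=(Q^\xi-1)/(Q-1)\in[0,1]$ and
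\[
\phi(u)=\E\log_Q(1-w+wQ^u),\qquad\gamma_Q(\xi)=\frac{\phi(1-p)}{p(1-p)} .
\]
The function $\phi$ is nondecreasing and convex, with $\phi(0)=0$ and $\phi(1)=p$.
It is strictly convex unless $\xi\in\{0,1\}$ almost surely.
Outside that case, $\gamma_Q(\xi)<1$.

The next inequality is in the spirit of Samorodnitsky's comparison of weight enumerators with erasures~\cite{Sam}.
Here the comparison is with fractional erasures.

\begin{lemma}
\label{lem:compare}
Let $w_1,\dots,w_N$ be independent copies of $w$.
Given these, let $S$ contain each $j$ independently with probability $w_j$.
If $\gamma_Q(\xi)\le\gamma<1$, then
\[
\E\log_Q\E\bigl[Q^{\nu(S)}\mid w_1,\dots,w_N\bigr]\le D(p,\gamma).
\]
\end{lemma}
\begin{IEEEproof}
Take $x$ as in~\eqref{eq:three}, independent of everything else, and let $\E_S$ average over $S$ alone.
For $K\subseteq[N]$, define
\[
\nu_K(S)=\max_{F\subseteq K}\bigl\{\nu((S\setminus K)\cup F)-|F|+x(F)\bigr\}
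\]
and $\Psi_K=\log_Q\E_SQ^{\nu_K(S)}$.
The claim is that $\E\Psi_\emptyset\le\E\Psi_{[N]}$.
We add one coordinate $j\notin K$ at a time.

Let $\nu^0=\nu_K(S\setminus\{j\})$ and $d=\nu_K(S\cup\{j\})-\nu^0$.
Then $d\in[0,1]$ by~\eqref{eq:incr}, and $\nu_{K\cup\{j\}}(S)=\nu^0+(d-1+x_j)_+$.
Define $\Psi^0$ and $u\in[0,1]$ by
\[
Q^{\Psi^0}=\E_SQ^{\nu^0},\qquad Q^{\Psi^0+u}=\E_SQ^{\nu^0+d}.
\]
Neither depends on $(w_j,x_j)$, and
\begin{align*}
\Psi_K&=\Psi^0+\log_Q(1-w_j+w_jQ^u),\\
\Psi_{K\cup\{j\}}&\ge\Psi^0+(u-1+x_j)_+ .
\end{align*}
After averaging over $w_j$ and $x_j$, it is enough to check that
\[
\phi(u)\le\gamma pu+(1-\gamma)(u-1+p)_+ .
\]
This holds at $u=0$, $1-p$ and $1$.
The right side is linear between these points and $\phi$ is convex, so it holds on $[0,1]$.
\end{IEEEproof}

\section{Counting Cyclic Flats}
\label{sec:flats}

Let $\core(S)$ be the union of the supports of the words in $\C[S]$, and call $S$ \emph{cyclic} if $\core(S)=S$.
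Let $\cl(S)$ be the set of all $j$ with $\rk(S\cup\{j\})=\rk(S)$.
A \emph{cyclic flat} is a cyclic set $F$ with $\cl(F)=F$, a standard notion in matroid theory~\cite{BdM}.
Let $\mathcal F$ be the family of cyclic flats.
It contains $\emptyset$.

For any $S$, the set $\Gamma(S)=\cl(\core(S))$ is a cyclic flat, and it is empty exactly when $\nu(S)=0$.
The \emph{deficit} of a set $F$ is
\[
\Delta(F)=R|F|-\nu(F),
\]
which is nonnegative by Lemma~\ref{lem:info}.
A set with small deficit carries a shortened code of rate close to $R$, so a local excess of noise can cause an error there.
We show that few cyclic flats are of this kind.

\begin{theorem}
\label{thm:count}
Fix $\rho,\epsilon\in(0,1/2)$ and $A\ge1$.
For $R\in[\rho,1-\rho]$, put $\delta=N^{-1/2+\epsilon}$, $p=1-R-\delta$ and
\begin{equation}
\label{eq:sigma}
\sigma(F)=\rk(F)-p|F|=\Delta(F)+\delta|F| .
\end{equation}
There is a constant $\beta>0$ such that, for large $N$,
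\[
\sum_{F\in\mathcal F\setminus\{\emptyset\}}e^{-\beta\sigma(F)}\le N^{-A}.
\]
\end{theorem}

The proof expands $\E Q^{\nu(S)}$ according to the value of $\Gamma(S)$ and bounds each term from below.

\begin{lemma}
\label{lem:tilt}
Let $F\in\mathcal F$ and $Q>1$, and let $S$ have density $w$.
Then
\[
\E\bigl[Q^{\nu(S)}\ind{\Gamma(S)=F}\bigr]=\frac{(1-w+Qw)^{|F|}}{Q^{\rk(F)}}\,P_F .
\]
Here $P_F=\Pr(\Gamma(S')=F)$, where $S'$ has density $w$ outside $F$ and density $w'=Qw/(1-w+Qw)$ inside $F$.
\end{lemma}
\begin{IEEEproof}
If $\Gamma(S)=F$, then $\core(S)\subseteq S\cap F\subseteq\cl(\core(S))$.
Hence $\rk(S\cap F)=\rk(F)$ and $\nu(S)=\nu(S\cap F)=|S\cap F|-\rk(F)$.
Reweighting the law of $S$ by $Q^{|S\cap F|}$ gives the law of $S'$.
\end{IEEEproof}

\begin{lemma}
\label{lem:boundary}
Suppose that $\Pr(T\notin[\tau,1-\tau])\le1/N$.
For every $F\subseteq[N]$, both
\[
\sum_{j\notin F}\Pr(F\cup S_{\tau/2}\in\Omega_j)
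\quad\text{and}\quad
\sum_{j\in F}\Pr(F\cap S_{1-\tau/2}\notin\Omega_j)
\]
are at most $2(\Delta(F)+1)/\tau$.
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:incr}, the first sum is $g'(\tau/2)$ for the nondecreasing convex function $g(t)=\E\nu(F\cup S_t)$.
It is therefore at most $2(g(\tau)-g(0))/\tau$.
We have $g(0)=\nu(F)$, and Lemma~\ref{lem:info} gives
\[
g(\tau)\le\E|F\cap I|+\E|S_\tau\cap I|\le R|F|+N\Pr(T<\tau).
\]

The second sum is $\tilde g'(1-\tau/2)$ for the nondecreasing concave function $\tilde g(t)=\E\rk(F\cap S_t)$.
It is at most $2(\tilde g(1)-\tilde g(1-\tau))/\tau$.
We have $\tilde g(1)=(1-R)|F|+\Delta(F)$, and Lemma~\ref{lem:info} gives
\[
\tilde g(1-\tau)\ge(1-R)|F|-N\Pr(T>1-\tau).
\]
Both bounds follow from the hypothesis on $T$.
\end{IEEEproof}

\begin{lemma}
\label{lem:PF}
Suppose in addition that $0<\tau<1/2$ and that $w$ and $1-w'$ are at most $\tau/4$.
Then $P_F\ge\exp(-5(\Delta(F)+1)/\tau)$ for every $F\in\mathcal F$.
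\end{lemma}
\begin{IEEEproof}
Consider the two independent events
\begin{enumerate}[(i)]
\item $\nu(F\cup S')=\nu(F)$,
\item $S'\cap F$ is cyclic and has rank $\rk(F)$.
\end{enumerate}
On the first, $\C[S']=\C[S'\cap F]$.
If both hold, then $\core(S')=S'\cap F$ and $\Gamma(S')=F$.

We bound both probabilities with one device.
Let $H$ be a subset of an ordered set $V$, of density $\eta\le1/2$.
Scan $V$, and declare each element \emph{blocked} or not by a rule that depends on the elements accepted so far.
Accept an element if it lies in $H$ and is not blocked.
Let $H'$ be the accepted set, and let $b(H')$ be the number of blocked elements of $V$.
For each possible value $K$ of $H'$,
\[
\Pr(H=K)=\Pr(H'=K)(1-\eta)^{b(K)} .
\]
By Jensen's inequality, $H$ is one of these possible values with probability at least $\exp(-2\eta\,\E b(H'))$.

For (i), take $V=[N]\setminus F$ and $H=S'\setminus F$.
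Block $j$ if the union of $F$ and the accepted elements lies in $\Omega_j$.
Every possible value $K$ satisfies $\nu(F\cup K)=\nu(F)$.
If $j$ is blocked, then $F\cup H\in\Omega_j$.
By Lemma~\ref{lem:boundary}, $\E b(H')\le2(\Delta(F)+1)/\tau$, so (i) has probability at least $\exp(-\Delta(F)-1)$.

For (ii), take $V=F$ and $H=F\setminus S'$.
Let $F_j$ be $F$ with the elements accepted before $j$ removed, and block $j$ if $F_j\setminus\{j\}$ is not cyclic.
Every $F_j$ is then cyclic.
Removing one element from a cyclic set preserves its rank.
Thus $F\setminus K$ is cyclic and has rank $\rk(F)$ for every possible value $K$.

Suppose that $j$ is blocked.
Then some $i\in F_j\setminus\{j\}$ has the property that every word of $\C[F_j]$ vanishing at $j$ also vanishes at $i$.
Both coordinates are nonzero functionals on $\C[F_j]$, so their kernels coincide, and $F_j\setminus\{i\}\notin\Omega_j$.
An independent set $H''$ of density $\tau/4$ contains the least such $i$ with probability $\tau/4$.
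In that case $F\setminus(H\cup H'')\notin\Omega_j$.
Since $H\cup H''$ has density at most $\tau/2$,
\[
\frac{\tau}{4}\Pr(j\text{ is blocked})\le\Pr(F\cap S_{1-\tau/2}\notin\Omega_j).
\]
Lemma~\ref{lem:boundary} gives $\E b(H')\le8(\Delta(F)+1)/\tau^2$.
So (ii) has probability at least $\exp(-4(\Delta(F)+1)/\tau)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:count}]
For large $N$ we have $p\in[\rho/2,1-\rho]$.
Take $\gamma$ from Theorem~\ref{thm:frac}(b) with exponent $A+1$, and $\tau$ from Lemma~\ref{lem:tail}(b) with exponent $1$.
Fix $Q\ge2$ so large that $\log_Q2\le\gamma\rho^2/2$ and $Q^{-\rho/2}\le\tau/4$.

Let $S$ have density $w=(Q^p-1)/(Q-1)$.
Since $w\le Q^{p-1}$, the constant variable $\xi=p$ has $\phi(1-p)\le\log_Q2$, and so $\gamma_Q(\xi)\le\gamma$.
Lemma~\ref{lem:compare} gives $\log_Q\E Q^{\nu(S)}\le N^{-A-1}$.
As $1-w+Qw=Q^p$, Lemma~\ref{lem:tilt} yields
\begin{align*}
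\sum_{F\in\mathcal F\setminus\{\emptyset\}}Q^{-\sigma(F)}P_F&=\E\bigl[Q^{\nu(S)}\ind{\nu(S)>0}\bigr]\\
&\le2\,\E[Q^{\nu(S)}-1]=O(N^{-A-1}).
\end{align*}
We also have $w\le Q^{p-1}\le\tau/4$ and $1-w'\le Q^{-p}\le\tau/4$.
Lemma~\ref{lem:PF} and $\Delta(F)\le\sigma(F)$ now prove the theorem with $\beta=\log Q+5/\tau$.
\end{IEEEproof}

\section{Applications}
\label{sec:app}

\subsection{Invariant Channels with Concentrated Surprisal}

We first divide the competing codewords among the cyclic flats, in such a way that each flat obeys a random coding bound.
The division uses the Edwards-Sokal coupling~\cite{ES}.
The variables $w_j$ are those of Lemma~\ref{lem:anneal}, and they may exceed $1$.

\begin{lemma}
\label{lem:split}
There are nonnegative functions $\Z_F$ of $(\xi_1,\dots,\xi_N)$, indexed by $F\in\mathcal F$, such that
\[
\sum_{c\in\C\setminus\{0\}}\ \prod_{j\in\supp c}w_j\le\sum_{F\in\mathcal F\setminus\{\emptyset\}}\Z_F
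\]
and $\E[q^{-\xi(F)}\Z_F]\le q^{-\rk(F)}$.
\end{lemma}
\begin{IEEEproof}
Let $\kappa=\E q^{-\xi}=\E\sum_z\Pi(z)^2$, which lies in $[1/q,1]$.
Then $\bar w=(1/\kappa-1)/(q-1)$ lies in $[0,1]$, and $\E[q^{-\xi_j}w_j]=\kappa\bar w$.
Let $S$ have density $\bar w$, and define
\begin{align*}
\pi_F(c)&=\Pr\bigl(\Gamma(S\cup\supp c)=F\bigr),\\
\Z_F&=\sum_{c\in\C}\pi_F(c)\prod_{j\in\supp c}w_j .
\end{align*}
For each $c$, the numbers $\pi_F(c)$ sum to $1$ and vanish unless $\supp c\subseteq F$.
This gives the first claim.
It also gives
\[
\E[q^{-\xi(F)}\Z_F]=\kappa^{|F|}\sum_{c\in\C}\bar w^{|\supp c|}\pi_F(c).
\]
Each summand equals $\Pr(\supp c\subseteq S,\ \Gamma(S)=F)$, so the sum is $\E[q^{\nu(S)}\ind{\Gamma(S)=F}]$.
Since $1-\bar w+q\bar w=1/\kappa$, Lemma~\ref{lem:tilt} bounds it by $\kappa^{-|F|}q^{-\rk(F)}$.
\end{IEEEproof}

\begin{theorem}
\label{thm:invariant}
Fix $\rho,\epsilon\in(0,1/2)$ and $A\ge1$.
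There is a constant $B$ such that the following holds for large $N$.
Let $\C\subseteq\F_q^N$ be doubly transitive, with $q\ge B$ and $R\in[\rho,1-\rho]$.
On every invariant channel with
\[
1-\E\xi\ge R+N^{-1/2+\epsilon}\quad\text{and}\quad\E e^{B|\xi-\E\xi|}\le2,
\]
the block error probability of $\C$ is at most $N^{-A}$.
\end{theorem}
\begin{IEEEproof}
Take $\gamma$ from Theorem~\ref{thm:frac}(b) and $\beta$ from Theorem~\ref{thm:count}, both with exponent $A+1$.
Let $p$ and $\sigma$ be as in~\eqref{eq:sigma}, so that $\E\xi\le p$.
Put $\zeta_j=\xi_j-\E\xi$, and let $\mathcal B$ be the event that $\zeta(F)\ge\sigma(F)/2$ for some nonempty $F\in\mathcal F$.

Outside $\mathcal B$, every $F\in\mathcal F$ satisfies $\xi(F)\le\rk(F)-\sigma(F)/2$.
A block error requires $\ell(c)\ge1$ for some $c\ne0$.
Markov's inequality with Lemmas~\ref{lem:anneal} and~\ref{lem:split} therefore gives
\begin{equation}
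\label{eq:PB}
P_B\le\Pr(\mathcal B)+\sum_{F\in\mathcal F\setminus\{\emptyset\}}q^{-\sigma(F)/2}.
\end{equation}
If $B\ge e^{2\beta}$, the sum is at most $N^{-A-1}$.

We bound $\Pr(\mathcal B)$ by Lindeberg replacement in a soft maximum, as in~\cite{Chatterjee}.
For $y\in\mathbb R^N$, let
\[
\Phi(y)=\log\sum_{F\in\mathcal F}\exp\bigl(y(F)-(\beta+1)\sigma(F)\bigr).
\]
The empty set contributes $1$ to the sum, so $\Phi\ge0$.
For $y'=2(\beta+1)\zeta$, we have $\Phi(y')\ge\log2$ on $\mathcal B$.
Now let $y''_j=x_j-p$, with $x$ as in~\eqref{eq:three} and independent of $\zeta$.
Since $y''(F)-\sigma(F)=x(F)-\rk(F)\le\nu^*(x)$,
\[
\E\Phi(y'')\le D(p,\gamma)+\log\sum_{F\in\mathcal F}e^{-\beta\sigma(F)}\le2N^{-A-1}.
\]

We claim that $\E\Phi(y')\le\E\Phi(y'')$ when $B$ is large.
As a function of one coordinate, $\Phi$ is a constant plus $\psi(z)=\log(1-a+ae^z)$, where $a\in[0,1]$ depends on the other coordinates.
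Direct differentiation gives
\[
a(1-a)e^{-|z|}\le\psi''(z)\le a(1-a)e^{|z|}.
\]
Both $y'_j$ and $y''_j$ have mean zero.
By Taylor's theorem, replacing $y'_j$ by $y''_j$ cannot decrease the mean of $\Phi$, provided that
\[
\E\bigl[(y'_j)^2e^{|y'_j|}\bigr]\le\E\bigl[(y''_j)^2e^{-|y''_j|}\bigr].
\]
The right side is at least $\gamma p(1-p)/e\ge\gamma\rho^2/(2e)$.
For $B\ge4(\beta+1)$, the inequality $\zeta_j^2\le8B^{-2}e^{B|\zeta_j|/2}$ bounds the left side by $64(\beta+1)^2/B^2$.
So the claim holds for a large constant $B$.

It follows that $\Pr(\mathcal B)\le2N^{-A-1}/\log2$, and \eqref{eq:PB} gives $P_B\le4N^{-A-1}$.
\end{IEEEproof}

\subsection{Binary Images on BMS Channels}

\begin{theorem}
\label{thm:bms}
Fix $\rho,\epsilon\in(0,1/2)$ and $A\ge1$.
There is $m_0$ such that, for each fixed $m\ge m_0$ and for large $N$, the following holds.
Let $\C\subseteq\F_{2^m}^N$ be doubly transitive with $R\in[\rho,1-\rho]$.
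For all but a fraction $N^{-A}$ of the vectors $v$, the binary image $\C_v$ has $P_B\le N^{-A}$ on every BMS channel of capacity at least $R+N^{-1/2+\epsilon}$.
\end{theorem}
\begin{IEEEproof}
Let $h_2$ be the binary entropy in bits, and let $p=1-R-N^{-1/2+\epsilon}$, which is at least $\rho/2$ for large $N$.
We begin with the BSC whose crossover probability $\eta<1/2$ satisfies $h_2(\eta)=p$.
Let $\Pi^0$ be its noise distribution on a block of $m$ bits.

Choose $v$ uniformly and divide the $j$-th received symbol by $v_j$.
This turns the transmission of $\C_v$ into a transmission of $\C$ over the invariant channel with $\Pi(z)=\Pi^0(v_jz)$.
Its surprisal is an average of $m$ independent variables with mean $p$.
They take values in $[0,L]$, where $L=\log_2(1/h_2^{-1}(\rho/2))$.
Hence
\[
\E e^{B|\xi-p|}\le1+Be^{BL}L/\sqrt m .
\]
For large $m_0$, Theorem~\ref{thm:invariant} applies with exponent $3A+2$, and it bounds the average of $P_B$ over $v$.
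By Markov's inequality, all but a fraction $N^{-A}$ of the $v$ have $P_B\le N^{-2A-2}$ on this BSC.
For such $v$, Fano's inequality bounds the equivocation, in bits, by
\[
H(X\mid Y)\le h_2(P_B)+mNP_B\le N^{-A}
\]
for large $N$.

The BSC is the least capable BMS channel of a given capacity~\cite{GNSW}, and we recall the argument.
A BMS channel is a BSC whose crossover probability $\eta'\le1/2$ is random and known to the receiver.
For a Bernoulli$(s)$ input, its mutual information is $\E[h_2(s*\eta')-h_2(\eta')]$, where $s*\eta'=s(1-\eta')+(1-s)\eta'$.
By Mrs.\ Gerber's lemma~\cite{WZ}, the bracket is a convex, nonincreasing function of $h_2(\eta')$.
If $\E h_2(\eta')\le p$, the mutual information is thus at least that of the BSC above, for every $s$.
Condition on the other outputs and replace the channel at one bit at a time.
No step increases $H(X\mid Y)$, so $H(X\mid Y)\le N^{-A}$ on every such channel.

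Finally, a block error forces the posterior probability of $X$ to be at most $1/2$.
Therefore $P_B\le H(X\mid Y)$.
\end{IEEEproof}

\subsection{Partial Erasure Channels over Any Field}

Part a) of Theorem~\ref{thm:frac} applies to every $\gamma<1$, so it needs no large field.

\begin{theorem}
\label{thm:partial}
Fix $\rho\in(0,1/2)$ and $\gamma\in(0,1)$.
There is $c>0$ such that the following holds for large $N$.
Let $\C\subseteq\F_q^N$ be doubly transitive with $R\in[\rho,1-\rho]$.
On every invariant partial erasure channel with $\gamma_q(\xi)\le\gamma$ and $\rho/2\le\E\xi\le1-R-N^{-c}$,
\[
P_s\le N^{-c}\log q,\qquad P_B\le\frac{N}{d_{\min}}N^{-c}\log q .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:partial}.
\end{IEEEproof}

We have $\gamma_q(\xi)<1$ whenever $1<|L|<q$ with positive probability, which is possible for every $q\ge3$.
An example is the channel of Cohen and Cassuto~\cite{CC}, when its list size lies strictly between $1$ and $q$.

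\begin{corollary}
\label{cor:bec}
Fix $\rho\in(0,1/2)$ and $m\ge2$.
There is $c>0$ such that the following holds for large $N$.
Let $\C\subseteq\F_{2^m}^N$ be doubly transitive with $R\in[\rho,1-\rho]$, and let $p\le1-R-N^{-c}$.
On the BEC$(p)$, the bit and block erasure probabilities of $\C_v$, averaged over $v$, are at most $mN^{-c}$ and $mN^{1-c}/d_{\min}$, respectively.
\end{corollary}
\begin{IEEEproof}
Division by a uniform $v_j$ gives an invariant partial erasure channel in which $m\xi$ is binomial with parameters $m$ and $p$.
Since $m\ge2$, the quantity $\gamma_q(\xi)$ is less than $1$.
It is continuous in $p$, so it is bounded away from $1$ on $[\rho/2,1-\rho]$.
Apply Theorem~\ref{thm:partial} at $p=1-R-N^{-c}$, and note that a smaller $p$ only helps.
A bit can be lost only if the symbol containing it is in error.
\end{IEEEproof}

\subsection{BCH, Quadratic Residue and Reed-Muller Codes}

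Reed-Muller codes and extended primitive narrow-sense BCH codes are affine-invariant.
Extended quadratic residue codes carry a doubly transitive action of a projective special linear group~\cite{HP}.
If $\C_0$ is a binary code of one of these types, its $\F_{2^m}$-span has the same length, rate, minimum distance and symmetries.
A binary image of this span consists of $m$ words of $\C_0$, with an invertible $m\times m$ matrix applied at each position.
Theorem~\ref{thm:bms} applies to all these codes at rates in $[\rho,1-\rho]$, and likewise to their versions defined over $\F_{2^m}$.

At such rates, extended primitive narrow-sense BCH codes have $d_{\min}=\Omega(N/\log N)$~\cite{KP}.
By Corollary~\ref{cor:bec}, mixing just two binary BCH codewords in this way gives a finite scaling exponent on the BEC under block-MAP decoding, for almost all multipliers.

\section{Discussion}
\label{sec:disc}

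\subsection{Comparison with the Sharp Threshold Argument}

The bound $1/\log N$ cannot be improved for general monotone functions with equal influences, as the tribes example shows~\cite{FK}.
We do not improve the concentration of $T$ itself.
We use its logarithmic concentration only to confine it to a fixed interval.
The polynomial gain comes from $\E[\widetilde T\mid x]$, which can be far more concentrated than $T$.
This conditional expectation is enough because the inequalities of Lemma~\ref{lem:info} are linear in the information set and survive averaging.

\subsection{The Role of the Multipliers}

The multipliers do not change the support of any codeword, and they cannot produce capacity by themselves.
For example, a direct sum of short codes remains one after scaling.
Their role is to make the channel invariant, while the grouping of bits into symbols concentrates the surprisal.

An unmodified binary code on the BEC corresponds to $\gamma=1$.
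The middle interval in~\eqref{eq:three} is then empty, and our argument gives nothing.
Whether every binary doubly transitive code has a polynomial gap on the BEC is left open.

\subsection{Constants and Complexity}

The value of $m_0$ obtained from the proof is very large, and we have not tried to reduce it.
We give no explicit choice of multipliers, and no efficient decoder beyond Gaussian elimination on the BEC.
It would also be interesting to know whether one fixed field can give a gap of $N^{-1/2+o(1)}$.

\section{Conclusion}
\label{sec:concl}

At rates bounded away from $0$ and $1$, double transitivity limits the number of cyclic flats on which a code is nearly as dense as it is globally.
Over a sufficiently large fixed field of characteristic two, this is enough for almost every binary image to achieve capacity on all BMS channels under block-MAP decoding.
The scaling exponent can be brought arbitrarily close to $2$ by the choice of field.

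\appendices

\section{Proof of Lemma~\ref{lem:hyper}}
\label{app:hyper}

Write $g(1)=y/t$ and $g(0)=(1-y)/(1-t)$ with $y\in[0,1]$.
For $y\ne t$, the ratio defining $\Lambda$ is continuous in $(\theta,t,y)$ and lies in $(0,1]$.
Near $y=t$, its numerator and denominator are smooth and vanish to second order in $y-t$, and the ratio tends to $(\theta-1)/(k-1)$.
It therefore extends to a positive continuous function of $(\theta,t,y)$, equal to $1$ when $\theta=k$.
The first two claims follow by compactness of $[\tau,1-\tau]\times[0,1]$.

For the last claim, first consider one coordinate.
Let $g\ge0$ be a function of $\ind{U_1\le t}$ with $\E g=1$, and write $\Lambda=\Lambda(k,\theta,\tau)$.
By~\eqref{eq:cond}, $\E[g\mid x_1]$ equals $g(1)$ when $x_1=1$ and $g(0)$ when $x_1=0$.
When $x_1=p$, it is the weighted average of $g(1)$, $g(0)$ and $1$ with weights
\[
\Lambda t-\gamma p,\qquad\Lambda(1-t)-\gamma(1-p),\qquad1-\Lambda .
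\]
These are nonnegative by~\eqref{eq:cond}, and they sum to $1-\gamma$.
Jensen's inequality gives
\[
\|\E[g\mid x_1]\|_k^k\le\Lambda\|g\|_k^k+1-\Lambda\le\|g\|_\theta^k .
\]
Thus conditional expectation is a contraction from $L^\theta$ to $L^k$ in each coordinate.
Since $\theta\le k$, the standard induction by Minkowski's integral inequality extends this to products~\cite[Chapters 9 and 10]{ODonnell}.

\section{Proof of Theorem~\ref{thm:partial}}
\label{app:partial}

Let $\gamma'=(1+\gamma)/2$.
By Theorem~\ref{thm:frac}(a), choose $c>0$ with $D(1-R,\gamma')\le N^{1-3c}$ for large $N$.
Put $p=\E\xi$ and $\alpha=N^{-c}$.
Let $Y^s$ be the output after each symbol is additionally erased with probability $s$, and let $H(s)=H(X\mid Y^s)$ in nats.

The channel with $s=\alpha$ is again an invariant partial erasure channel.
Its surprisal $\xi'$ has mean $p'=p+\alpha(1-p)\le1-R$, and
\[
\gamma_q(\xi')\le\frac{\gamma p(1-p)+\alpha}{(1-\alpha)p(1-p)}\le\gamma'
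\]
for large $N$.
On this channel, $H(\alpha)=\E\log\sum_{a\in\C}\ell(a)$.
With $S$ as in Lemma~\ref{lem:compare} for $Q=q$, we have
\[
\sum_{a\in\C}\ \prod_{j\in\supp a}w_j=\E\bigl[q^{\nu(S)}\mid w_1,\dots,w_N\bigr].
\]
Jensen's inequality and Lemmas~\ref{lem:anneal} and~\ref{lem:compare} give
\begin{equation}
\label{eq:Halpha}
H(\alpha)\le D(p',\gamma')\log q\le N^{1-3c}\log q .
\end{equation}

Now return to the original channel.
Let $X'$ be an independent sample from the posterior given $Y$, and put $e_i=\Pr(X'_i\ne X_i)$.
When an error occurs, the posterior probability of the true value is at most $1/2$.
Hence
\begin{equation}
\label{eq:ei}
P_s\le\frac2N\sum_ie_i,\qquad P_B\le2\Pr(X'\ne X)\le\frac{2}{d_{\min}}\sum_ie_i .
\end{equation}

By Lemma~\ref{lem:anneal}, a given wrong symbol is compatible with the channel output with probability $\E w\le\E\xi=p$.
The output laws of distinct inputs are thus at total variation distance at least $1-p\ge\rho$.
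Pinsker's inequality and the triangle inequality show that an input with law $\pi$ has mutual information at least $\frac12\rho^2(1-\sum_a\pi(a)^2)$.

Let $Y^s_{\sim i}$ denote all outputs except the $i$-th.
The function $1-\sum_a\pi(a)^2$ is concave, and its mean at the posterior of $X_i$ given $Y$ is $e_i$.
Its mean at the posterior given the degraded observation $Y^s_{\sim i}$ is therefore at least $e_i$.
Differentiating in each erasure probability gives
\[
H'(s)=\sum_iI(X_i;Y_i\mid Y^s_{\sim i})\ge\frac{\rho^2}{2}\sum_ie_i .
\]
Integrating over $[0,\alpha]$ and using~\eqref{eq:Halpha}, we obtain $\sum_ie_i\le2\rho^{-2}N^{1-2c}\log q$.
For large $N$, the theorem follows from~\eqref{eq:ei}.

\end{document}
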